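\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Xeff}{\mathcal{X}_E}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp Thresholds for the Connectedness of Efficient Matroid Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gorski, Klamroth and Sudhoff proved that the efficient bases of a matroid with one arbitrary and one binary cost function are connected by single swaps. They asked whether this survives when the second objective has coefficients in $\{0,1,2\}$ or, more generally, in $\{0,\dots,\beta\}$. We show that it holds for all matroids if and only if $\beta\le 3$. More generally, consider one arbitrary objective and $q$ further objectives with coefficients in $\{0,\dots,\beta_i\}$, $i=1,\dots,q$. Then the efficient set is always connected if and only if $\prod_i(\beta_i+1)\le 4$. In particular, two binary objectives are admissible and three are not. We also prove connectedness whenever the further objectives assign at most three different cost vectors, of any size, to the elements. With four different values, no fixed number of simultaneous swaps suffices. In contrast to the binary case, these problems have non-supported efficient solutions. The proofs rest on a splitting inequality for M-convex functions of four variables.
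\end{abstract}

\section{Introduction}

The efficient set of a multiobjective matroid problem is called connected if any two efficient bases are joined by a sequence of single swaps that visits only efficient bases. When this holds, a neighborhood search reaches all efficient bases from any one of them. Ehrgott \cite{Ehr} showed that the \emph{supported} efficient bases, that is, the minimizers of positively weighted sums of the objectives, are always connected. The whole efficient set need not be connected, even for spanning trees with two objectives; see Ehrgott and Klamroth \cite{EK} and Gorski, Klamroth and Ruzika \cite{GKR}.

Positive results are known for restricted coefficients. Gorski, Klamroth and Sudhoff \cite{GKS}, building on Gabow and Tarjan \cite{GT}, proved connectedness for every matroid with one arbitrary and one binary objective. One arbitrary and two binary objectives were treated by Gorski, Paquete and Pedrosa \cite{GPP} for unconstrained problems and by Seipp \cite{Sei} for uniform matroids (see also \cite{SRP}). Seipp also treated biobjective spanning tree problems in which \emph{both} objectives have coefficients in $\{0,1,2\}$.

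More recently, Fukuda, Iwata and Nakagawa \cite{FIN} brought discrete convex analysis to this subject. They extended the supportedness result and the algorithmic approach of \cite{GKS} to an M$^\natural$-convex first objective, with the second objective still binary. Klamroth, Stiglmayr and Sudhoff \cite{KSS} computed non-dominated sets for ordinal objectives by prescribing the number of elements in each category and applying matroid intersection. Tavassoli Kejani, Sutton and Neumann \cite{TSN} studied spanning tree problems in which both objectives take two or three values, and Bachtler, Fritz and Ruzika \cite{BFR} used adjacency to compute the extreme supported points.

The connectedness proof in \cite{GKS} shows that every efficient basis is supported. An example in the same paper shows that this fails once the second objective has coefficients in $\{0,1,2\}$. Its authors ask whether non-connected instances exist for these coefficients, or for coefficients in $\{0,\dots,\beta\}$. Their random experiments on uniform matroids produced such instances only for $\beta\geq 8$.

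\paragraph*{Contribution.}
We prove that the efficient set is connected for every matroid and every first objective in each of the following cases (Theorem~\ref{t:main}):
\begin{itemize}
\item[(a)] there is one further objective, with coefficients in $\{0,1,2,3\}$;
\item[(b)] there are two further objectives, both binary;
\item[(c)] there are any number of further objectives, which together assign at most three different real cost vectors to the elements.
\end{itemize}
Each case contains the connectedness theorem of \cite{GKS}, and each is sharp. Case~(a) fails for $\{0,\dots,4\}$ on a graph with six edges, case~(b) fails for three binary objectives, and case~(c) fails for four values. We obtain a complete classification of the coefficient ranges that guarantee connectedness (Theorem~\ref{t:class}). Finally, for coefficients in $\{0,\dots,\beta\}$, an efficient basis can be $\Omega(\sqrt\beta)$ swaps away from all others (Theorem~\ref{t:radius}).

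\paragraph*{Organization of the paper.}
Section~\ref{s:prelim} collects the known results that we use, and Section~\ref{s:problem} sets up the problem. Section~\ref{s:tools} develops the tools common to all three cases. Connectedness is proved in Section~\ref{s:conn}, and the counterexamples follow in Section~\ref{s:nc}. Section~\ref{s:concl} closes with open questions.

\section{Matroid and Discrete Convexity Preliminaries}\label{s:prelim}

\subsection{Matroids}

Let $\M$ be a matroid of rank $m\geq1$ on a finite ground set $\E$, and let $\X$ be its set of bases. We write $B-e+f$ for $(B\setminus\{e\})\cup\{f\}$, and $\chi_B$ for the incidence vector of $B$. The \emph{distance} between bases $B$ and $C$ is $|B\setminus C|$, and bases at distance one are \emph{adjacent}. Paths and connectedness always refer to this adjacency.

\begin{lemma}[Brualdi \cite{Bru}]\label{l:brualdi}
If $B,C\in\X$ and $e\in B\setminus C$, then there is $f\in C\setminus B$ such that $B-e+f\in\X$ and $C-f+e\in\X$.
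\end{lemma}

\subsection{M-Convex Functions}

Let $V$ be a finite set, and let $\one_i$, $i\in V$, be the unit vectors of $\Z^V$. For $i\ne j$ we call $[i,j]:=\one_j-\one_i$ the \emph{flip} with \emph{tail} $i$ and \emph{head} $j$. The flips generate the lattice $H:=\{v\in\Z^V:\sum_i v_i=0\}$.

A function $\varphi:\Z^V\to\R\cup\{\infty\}$ with non-empty domain $\dom\varphi:=\{x:\varphi(x)<\infty\}$ is \emph{M-convex} if for all $x,y\in\dom\varphi$ and every $j$ with $y_j>x_j$ there is an $i$ with $y_i<x_i$ such that
\begin{equation}\tag{M}\label{eq:M}
\varphi(x+[i,j])+\varphi(y-[i,j])\le\varphi(x)+\varphi(y).
\end{equation}
By interchanging $x$ and $y$, one may prescribe $i$ instead of $j$. We use two closure properties.

\begin{theorem}[see {\cite[Chapter 6]{Mur}} and \cite{KMT}]\label{t:murota}
Let $\varphi$ and $\psi$ be M-convex functions on $\Z^V$, and let $\dom\varphi$ be finite.
\begin{itemize}
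\item[(i)] For every partition $V_1,\dots,V_t$ of $V$, the aggregation
$y\mapsto\inf\{\varphi(x):\sum_{i\in V_r}x_i=y_r,\ r=1,\dots,t\}$ is M-convex on $\Z^t$.
\item[(ii)] The infimal convolution $x\mapsto\inf\{\varphi(y)+\psi(x-y):y\in\Z^V\}$ is M-convex.
\end{itemize}
\end{theorem}

\section{Problem Formulation and Notation}\label{s:problem}

Let $c:\E\to\R$ and $b:\E\to\R^q$ be cost functions, extended additively to subsets. We consider the problem
\begin{equation}\tag{P}\label{p:P}
\min_{B\in\X}\ (c(B),b(B)).
\end{equation}
We write $\leqq$ for the componentwise order. A basis $C$ \emph{dominates} $B$ if $(c(C),b(C))\leqq(c(B),b(B))$ and the two vectors differ. The bases that are not dominated are \emph{efficient} and form the set $\Xeff$. We denote by $s(e)$ the sum of the $q$ components of $b(e)$.

We call $c$ \emph{generic} if different bases have different values of $c$.

\begin{lemma}\label{l:generic}
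Fix $\M$ and $b$. If $\Xeff$ is connected for every generic $c$, then it is connected for every $c$.
\end{lemma}

\begin{proof}
Let $c$ be arbitrary, and let $L$ be the set of bases that minimize $(s,c)$ lexicographically. Clearly $L\subseteq\Xeff$. Applied to two bases of $L$, Lemma~\ref{l:brualdi} yields two bases with the same totals of $s$ and of $c$, which therefore lie in $L$ as well. By induction on the distance, $L$ is connected.

Let $B\in\Xeff$. Let $c'$ be a sufficiently small generic perturbation of $c+\varepsilon s-\varepsilon^2\chi_B$, where $\varepsilon>0$ is small. Then $c'(C)<c'(D)$ whenever $(c(C),s(C),|C\setminus B|)$ is lexicographically smaller than $(c(D),s(D),|D\setminus B|)$. Dominance for $c$ thus implies dominance for $c'$, so the efficient set $\Xeff'$ for $c'$ is contained in $\Xeff$.

A basis $C\neq B$ with $b(C)\leqq b(B)$ has either $c(C)>c(B)$ or the same outcome vector as $B$. In both cases $c'(C)>c'(B)$, and so $B\in\Xeff'$. The lexicographic minimizer of $(s,c')$ lies in $\Xeff'\cap L$. Since $\Xeff'$ is connected, $B$ is joined to $L$ within $\Xeff$.
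\end{proof}

In Sections~\ref{s:tools} and~\ref{s:conn}, up to Theorem~\ref{t:main}, \emph{we assume that $c$ is generic}. Let $V\subset\R^q$ be a finite set containing all values $b(e)$. We call its members \emph{colors}. The \emph{count vector} of a basis $B$ is the vector $x\in\Z^V$ with $x_i=|\{e\in B:b(e)=i\}|$. For $x\in\Z^V$ put
\[
\varphi(x):=\min\{c(B):B\in\X\text{ has count vector }x\},\qquad \ell(x):=\sum_{i\in V}x_i\, i,
\]
where $\min\emptyset=\infty$. We call $\ell(x)$ the \emph{level} of $x$, and $b(B)$ the level of $B$. The flip $[i,j]$ has level $j-i$.

By Lemma~\ref{l:brualdi}, the function with value $c(B)$ at $\chi_B$, $B\in\X$, and value $\infty$ elsewhere is M-convex. Hence $\varphi$ is M-convex by Theorem~\ref{t:murota}(i). Since $c$ is generic, $\varphi$ is injective on its domain, and each finite value $\varphi(x)$ is attained by a unique basis $B(x)$.

For $x,z\in\dom\varphi$, we say that $z$ \emph{dominates} $x$ if $\ell(z)\leqq\ell(x)$ and $\varphi(z)<\varphi(x)$. If there is no such $z$, then $x$ is \emph{efficient}. The efficient bases are exactly the bases $B(x)$ with $x$ efficient. Finally, let $h(k):=\min\{\varphi(x):\ell(x)=k\}$. A vector $x\in\dom\varphi$ and its basis $B(x)$ are \emph{level-optimal} if $\varphi(x)=h(\ell(x))$.

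\section{Exchanges Between Count Vectors}\label{s:tools}

Throughout this section $|V|\le4$.

\subsection{The Splitting Inequality}

Axiom \eqref{eq:M} lets us choose only one end of a flip. With at most four colors, there are exchanges that are determined by $y-x$ alone.

\begin{definition}
Let $v\in H$. If $v$ has two positive and two negative entries, subtract from it $\min_i|v_i|$ copies of its sign vector $\sgn(v)$. Otherwise subtract nothing. The remainder has at most one positive entry or at most one negative entry. It is therefore, in a unique way, a sum of flips $[i,j]$ with $v_i<0<v_j$, and these flips have a common head or a common tail. The subtracted sign vectors and these flips form the multiset of \emph{atoms} of $v$. A \emph{part} of $v$ is the sum of a submultiset of its atoms.
\end{definition}

Every non-zero entry of an atom has the same sign as the corresponding entry of $v$. If $z$ is a part of $v$, then so is $v-z$, and $-z$ is a part of $-v$.

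\begin{lemma}\label{l:split}
If $x,y\in\dom\varphi$ and $z$ is a part of $y-x$, then
\[
\varphi(x+z)+\varphi(y-z)\le\varphi(x)+\varphi(y).
\]
\end{lemma}

\begin{proof}
For $K>0$, the function that equals $K\|v\|_1$ on $H$ and $\infty$ elsewhere is M-convex. Its infimal convolution with $\varphi$ is M-convex by Theorem~\ref{t:murota}(ii), is finite on $x+H$, and tends to $\varphi$ pointwise as $K\to\infty$. So it suffices to prove the inequality for an M-convex function $\varphi$ that is finite on $x+H$.

We claim that any two atoms $g,g'$ of $y-x$, possibly equal, satisfy
\begin{equation}\label{eq:pair}
\varphi(w+g)-\varphi(w)\le\varphi(w+g'+g)-\varphi(w+g')\qquad\text{for all }w\in x+H.
\end{equation}
This inequality is symmetric in $g$ and $g'$, so there are three cases.

First, let $g$ and $g'$ be flips with a common tail. Apply \eqref{eq:M} to $w$ and $w+g+g'$, prescribing the head of $g$. The tail is forced, and \eqref{eq:pair} follows. For a common head, prescribe the tail of $g$.

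Second, let $g=[i,j]$ and $g'=[i,j]+[i',j']$ with four distinct indices. Apply \eqref{eq:M} to $w$ and $w+g+g'$, prescribing the head $j$. If the tail obtained is $i$, we are done. If it is $i'$, the two vectors are replaced by $w+[i',j]$ and $w+[i,j]+[i,j']$ without an increase in total cost. These differ by $[i,i']+[i,j']$. By the first case we may add $[i,i']$ to the former and subtract it from the latter, again without an increase. The result is the pair $w+g$, $w+g'$.

Third, let $g=g'=[i,j]+[i',j']$. By the second case, $\varphi(w+g)-\varphi(w)$ does not decrease when $w$ is shifted by $[i,j]$, nor when it is then shifted by $[i',j']$. This proves \eqref{eq:pair}.

Put $\bar z:=y-x-z$. Repeated use of \eqref{eq:pair} gives $\varphi(w+g)-\varphi(w)\le\varphi(w+\bar z+g)-\varphi(w+\bar z)$ for every atom $g$ and every $w$. Summing along a walk from $x$ to $x+z$ whose steps are atoms, we obtain $\varphi(x+z)-\varphi(x)\le\varphi(y)-\varphi(y-z)$.
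\end{proof}

\begin{corollary}\label{c:zero}
The difference of two level-optimal vectors has no non-zero part of level $0$.
\end{corollary}

\begin{proof}
Let $x,y$ be level-optimal and let $z$ be such a part of $y-x$. Then $\varphi(x+z)>\varphi(x)$ and $\varphi(y-z)>\varphi(y)$, contrary to Lemma~\ref{l:split}.
\end{proof}

For distinct colors $i,l,j$, the vectors $x+[i,l]$ and $x+[l,j]$ differ by $[l,i]+[l,j]$. Lemma~\ref{l:split} therefore gives the \emph{triangle inequality}
\begin{equation}\label{eq:tri}
\varphi(x)+\varphi(x+[i,j])\le\varphi(x+[i,l])+\varphi(x+[l,j]).
\end{equation}

\subsection{From Flips to Swaps}

The bases $B(x)$ and $B(x+[i,j])$ need not be adjacent. The next lemma reduces this difficulty to the case of equality in \eqref{eq:tri}.

\begin{definition}\label{d:rhombus}
Let $i,l,j$ be distinct colors. A \emph{tight rhombus} of type $(i,l,j)$ consists of four vectors
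\[
x,\qquad x'=x+[i,j],\qquad y=x+[i,l],\qquad y'=x+[l,j]
\]
in $\dom\varphi$ with $\varphi(y)+\varphi(y')=\varphi(x)+\varphi(x')$. The color $j$ is \emph{safe} for a set $\G\subseteq\dom\varphi$ if, for all $i$ and $l$, every tight rhombus of type $(i,l,j)$ with $x,x'\in\G$ has $y\in\G$ or $y'\in\G$.
\end{definition}

Note that $y=x'+[j,l]$ and $y'=x'+[l,i]$. We use the names $x,x',y,y'$ for every tight rhombus below.

\begin{lemma}\label{l:lift}
Let $j$ be safe for $\G$, and let $x$ and $x'=x+[i,j]$ lie in $\G$. Then $B(x)$ and $B(x')$ are joined by a path of bases $B(w)$ with $w\in\G$, all contained in $B(x)\cup B(x')$.
\end{lemma}

\begin{proof}
We use induction on the distance between $B:=B(x)$ and $C:=B(x')$. Choose $e\in B\setminus C$ of color $i$, let $f$ be given by Lemma~\ref{l:brualdi}, and let $l$ be the color of $f$. The bases $D:=B-e+f$ and $D':=C-f+e$ satisfy $c(D)+c(D')=\varphi(x)+\varphi(x')$.

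If $l=i$, their count vectors are $x$ and $x'$. This forces $D=B$, which is impossible. If $l=j$, their count vectors are $x'$ and $x$. This forces $D=C$, so $B$ and $C$ are adjacent.

Otherwise their count vectors are $y=x+[i,l]$ and $y'=x+[l,j]$. By \eqref{eq:tri}, the four vectors form a tight rhombus, $D=B(y)$ and $D'=B(y')$. If $y\in\G$, step from $B$ to $D$ and apply induction to $y$ and $x'=y+[l,j]$. If $y'\in\G$, apply induction to $x$ and $y'$, and then step from $D'$ to $C$.
\end{proof}

\subsection{From Level-Optimal to Efficient Bases}

In cases (a) and (b) it is easier to work with level-optimal bases. Adding slack elements allows us to do so. In vector inequalities, a scalar stands for the constant vector.

\begin{lemma}\label{l:slack}
Let $V=\{0,1,2,3\}$ or $V=\{0,1\}^2$. Suppose that the following holds in every generic instance with colors in $V$: if $u$ is a unit vector of $\R^q$, then level-optimal bases of levels $k$ and $k+u$ are joined by a path of level-optimal bases of levels $\leqq 2k+4$. Then $\Xeff$ is connected in every such instance.
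\end{lemma}

\begin{proof}
Put $N:=6m+4$. For each unit vector $u$, introduce $N$ pairs of new elements. Each pair consists of an element of color $0$ and cost $0$ and a \emph{slack} element of color $u$ and positive cost. Choose the positive costs with distinct subset sums, and with a total smaller than the difference between the costs of any two bases of $\M$. Let $\M^+$ be the direct sum whose bases consist of a basis of $\M$ and one element of each pair. This instance is generic.

Let $C^+$ be a level-optimal basis of $\M^+$ of level $k\leqq N$. Then $C:=C^+\cap\E$ is efficient in $\M$. Indeed, a basis $C'$ dominating $C$ would satisfy $0\leqq k-b(C')\leqq N$. It could thus be completed to a basis of $\M^+$ of level $k$ that is cheaper than $C^+$.

Now let $B\in\Xeff$. Its completion without slack elements is level-optimal in $\M^+$, because every other basis of that level restricts to a basis $C\neq B$ with $b(C)\leqq b(B)$. All integer levels $k$ with $b(B)\leqq k\leqq 3m$ occur in $\M^+$. Increasing the level by unit vectors, we join the completion of $B$ to the level-optimal basis of level $(3m,\dots,3m)$. The path consists of level-optimal bases of levels $\leqq N$. Intersecting them with $\E$ and omitting repetitions, we get a path in $\Xeff$ from $B$ to a basis that does not depend on $B$.
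\end{proof}

\section{Connectedness of the Efficient Set}\label{s:conn}

\subsection{Coefficients in $\{0,1,2,3\}$}

Let $V=\{0,1,2,3\}$. Put $\tau:=[0,3]$ and $U:=\{[0,1],[1,2],[2,3]\}$. The possible atoms are the flips and the vectors $\pm d_0,\pm d_2,\pm d_4$, where
\[
d_0=(-1,1,1,-1),\qquad d_2=(-1,1,-1,1),\qquad d_4=(-1,-1,1,1)
\]
and $d_t$ has level $t$. We first describe the vectors of small level that lack certain parts.

\begin{lemma}\label{l:levels}
Let $v\in H$.
\begin{itemize}
\item[(i)] If $\ell(v)=1$ and $v$ has no non-zero part of level $0$, then $v=u$ or $v=\tau-2u$ for some $u\in U$. In the latter case the atoms of $v$ are $\tau-u$ and $-u$.
\item[(ii)] If $\ell(v)=3$ and $v$ has no part of level $1$ or $2$, then $v=\tau$.
\item[(iii)] If $\ell(v)=4$ and $v$ has no part of level $1$ or $3$, then $v_1+v_3\equiv0\pmod 4$.
\item[(iv)] If $\ell(v)=5$ and $v$ has no part of level $2$ or $3$, then $v=d_4+[1,2]$.
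\end{itemize}
\end{lemma}

\begin{proof}
The only possible atoms of level at least $3$ are $d_4$ and $\tau$. If $d_4$ is an atom of $v$, then every flip among the atoms leads from $\{0,1\}$ to $\{2,3\}$. If $\tau$ is an atom, then every flip among the atoms has tail $0$ or head $3$, and any other atom is $d_2$ or $d_4$. In both cases all atoms have positive level. Likewise, an atom of level at most $-3$ forces all atoms to have negative level. Since $\ell(v)>0$, either all atoms have positive level, or all atoms have levels in $\{-2,\dots,2\}$.

(i) If some atom has level $1$, the other atoms sum to a part of level $0$, so $v\in U$. Otherwise not all atoms have positive level. There is then an atom of level $2$ and, by parity, an atom $-u$ of level $-1$. The remaining atoms sum to a part of level $0$, so there are none. The atom of level $2$ is $[0,2]$, $[1,3]$ or $d_2$. By the definition of atoms, $-u$ is then $[3,2]$, $[1,0]$ or $[2,1]$, respectively. In each case the atom of level $2$ equals $\tau-u$.

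(ii) An atom of positive level has level at least $3$. So all atoms have positive level, and $v=\tau$.

(iii) If $d_4$ is an atom, then $v=d_4$ and $v_1+v_3=0$. Otherwise all atoms of positive level have level $2$. No atom can then have level $-1$, so all atoms have even level. The flips that can accompany $\pm d_2$ have odd level. Hence either $v=2d_2$ and $v_1+v_3=4$, or all atoms are among $\pm[0,2]$, $\pm[1,3]$, $\pm d_0$ and $v_1+v_3=0$.

(iv) No atom has level $2$ or $3$, and at most one has level $1$. So $d_4$ is an atom, and all atoms have positive level. The remaining atom has level $1$ and leads from $\{0,1\}$ to $\{2,3\}$, so it is $[1,2]$.
\end{proof}

\begin{lemma}\label{l:safe3}
The colors $1$ and $2$ are safe for the set of level-optimal vectors.
\end{lemma}

\begin{proof}
Consider a tight rhombus of type $(i,l,j)$ with $j\in\{1,2\}$. Suppose that $x$ and $x'$ are level-optimal and that $y$ and $y'$ are not. Let $z$ and $z'$ be the level-optimal vectors of levels $\ell(y)$ and $\ell(y')$. Each of the pairs $(z,y')$, $(y,z')$, $(z,z')$ has total cost less than $h(\ell(x))+h(\ell(x'))$. The three differences
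\begin{equation}\label{eq:three}
z-y',\qquad y-z',\qquad z-z'
\end{equation}
have level $(l-i)+(l-j)$. None of them has a part of level $l-i$ or $l-j$. Otherwise Lemma~\ref{l:split} would turn the pair into one with levels $\ell(x)$ and $\ell(x')$ without increasing its cost.

Suppose first that $l$ does not lie between $i$ and $j$. Then $l-i$ and $l-j$ have the same sign $\sigma$, and $\{|l-i|,|l-j|\}$ is $\{1,2\}$, $\{2,3\}$ or $\{1,3\}$. We apply Lemma~\ref{l:levels} to the vectors \eqref{eq:three} multiplied by $\sigma$. In the first two cases, (ii) and (iv) show that these vectors coincide. This gives $z'=y'$, a contradiction. In the third case, (iii) shows that $v_1+v_3\equiv0\pmod4$ for each of them, and hence also for
\[
v=(z-y')+(y-z')-(z-z')=y-y'=2\cdot\one_l-\one_i-\one_j .
\]
But $i$ and $j$ both differ from $l$ in parity, so $v_1+v_3=\pm2$. This is again a contradiction.

Now let $l$ lie between $i$ and $j$. Then $(i,l,j)$ is $(0,1,2)$ or $(3,2,1)$. Replacing $b(e)$ by $3-b(e)$ preserves level-optimality, so we may assume the former. Here $z=z'$. By Corollary~\ref{c:zero}, both $z-x$ and $x'-z$ are among the six vectors of Lemma~\ref{l:levels}(i). In the basis $[0,1],[1,2],[2,3]$ of $H$, these are the three unit vectors and $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$. The only ways to write $x'-x=(1,1,0)$ as a sum of two of them are
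\[
(1,0,0)+(0,1,0)\qquad\text{and}\qquad(0,0,1)+(1,1,-1).
\]
Since $z\notin\{y,y'\}$, we have $z=x+[2,3]$ or $z=x+[0,2]+[3,2]$. Accordingly, $z-y'$ or $y-z'$ equals $[2,3]+[2,1]$. This vector has a part of level $1=l-i$, a contradiction.
\end{proof}

\begin{lemma}\label{l:step3}
Level-optimal bases of levels $k$ and $k+1$ are joined by a path of level-optimal bases of levels at most $2k+4$.
\end{lemma}

\begin{proof}
Call two bases \emph{linked} if there is such a path between them. Every flip other than $\pm\tau$ has an end in $\{1,2\}$, and all colors are non-negative. So Lemmas~\ref{l:lift} and~\ref{l:safe3} give the following.
\begin{itemize}
\item[($*$)] Two level-optimal bases of levels at most $k+2$ are linked if their count vectors differ by a flip other than $\pm\tau$.
\end{itemize}
Let $x$ and $x'$ be level-optimal of levels $k$ and $k+1$. By ($*$), Corollary~\ref{c:zero} and Lemma~\ref{l:levels}(i), we may assume that $x'-x=\tau-2u$ with $u\in U$. Put $y:=x-u$ and $y':=x'+u$. These vectors have levels $k-1$ and $k+2$, and $y'-y=\tau$. Since $-u$ is a part of $x'-x$, Lemma~\ref{l:split} gives
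\begin{equation}\label{eq:outer}
\varphi(y)+\varphi(y')\le h(k)+h(k+1).
\end{equation}

Suppose that some $z'$ of level $k+2$ has $\varphi(z')<\varphi(y')$. Then $\varphi(y)+\varphi(z')<h(k)+h(k+1)$, so by Lemma~\ref{l:split} the vector $z'-y$ has no part of level $1$ or $2$. Lemma~\ref{l:levels}(ii) yields $z'=y+\tau=y'$, a contradiction. Thus $y'$ is level-optimal, and by the same argument so is $y$. By ($*$), $B(x)$ is linked to $D:=B(y)$, and $B(x')$ is linked to $D':=B(y')$.

It remains to link $D$ and $D'$. Choose $e\in D\setminus D'$ of color $0$, let $f$ be given by Lemma~\ref{l:brualdi}, and let $l$ be its color. As in the proof of Lemma~\ref{l:lift}, $l=0$ is impossible, and $l=3$ implies that $D$ and $D'$ are adjacent. If $l\in\{1,2\}$, then $D-e+f$ and $D'-f+e$ have levels $k$ and $k+1$ in some order. Their total cost is $\varphi(y)+\varphi(y')$, so both are level-optimal by \eqref{eq:outer}. The basis $D-e+f$ is adjacent to $D$. Its count vector is $y'+[3,l]$, so it is linked to $D'$ by ($*$).
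\end{proof}

\subsection{Two Binary Objectives}

Let $V=\{0,1\}^2$, the set of corners of the unit square. A flip between neighboring corners is called a \emph{side}. For each side there is exactly one other side of the same level, its \emph{parallel} side.

\begin{lemma}\label{l:side}
If the difference of two level-optimal vectors has the level of a side $[i,j]$, then it equals $[i,j]$ or the parallel side.
\end{lemma}

\begin{proof}
Let $i,j,l,n$ be the corners in cyclic order, so that the parallel side is $[n,l]$. In this order of coordinates, the vectors of $H$ of level $j-i$ are $(t-1,1-t,t,-t)$ with $t\in\Z$. The values $t=0$ and $t=1$ give the two sides. For any other $t$, one of $\pm(1,-1,1,-1)$ is an atom. It has level $0$, which Corollary~\ref{c:zero} excludes.
\end{proof}

\begin{lemma}\label{l:safe11}
Every color is safe for the set of level-optimal vectors.
\end{lemma}

\begin{proof}
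Consider a tight rhombus of type $(i,l,j)$ in which $x$ and $x'$ are level-optimal and $y$ and $y'$ are not. Let $z\ne y$ and $z'\ne y'$ be the level-optimal vectors of levels $\ell(y)$ and $\ell(y')$, and let $n$ be the fourth color.

If $i$ and $j$ are opposite corners, then $y-x$ and $y'-x$ are sides. Lemma~\ref{l:side} gives $z=x+[n,j]$ and $z'=x+[i,n]$. By \eqref{eq:tri}, $\varphi(x)+\varphi(x')\le\varphi(z)+\varphi(z')$.

If $i$ and $j$ are neighbors, we may assume that $l$ is a neighbor of $j$, by interchanging $x$ with $x'$ and $i$ with $j$ if necessary. Then $y-x'=[j,l]$ and $y'-x=[l,j]$ are sides. Lemma~\ref{l:side} gives $z=x'+[i,n]$ and $z'=x-[i,n]$. The vector $z-z'=[i,j]+2[i,n]$ has the part $[i,n]$, so Lemma~\ref{l:split} again yields $\varphi(x)+\varphi(x')\le\varphi(z)+\varphi(z')$.

In both cases this contradicts $\varphi(z)+\varphi(z')<\varphi(y)+\varphi(y')=\varphi(x)+\varphi(x')$.
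\end{proof}

\subsection{Three Arbitrary Cost Vectors}

Let $V$ consist of any three vectors of $\R^q$. Here we work directly with efficient vectors. The six flips form a regular hexagon in the plane spanned by $H$, and two flips are neighbors on it exactly if they share a head or a tail. The atoms of $v\in H$ are copies of one flip or of two neighboring flips, and $[i,j]$ is an atom of $v$ if and only if $v_i<0<v_j$.

For a fixed $x\in\dom\varphi$ and a flip $g$, put $\delta(g):=\varphi(x+g)-\varphi(x)\in\R\cup\{\infty\}$. Lemma~\ref{l:split} and \eqref{eq:tri} give
\begin{equation}\label{eq:delta}
\delta(g)+\delta(-g)\ge0\qquad\text{and}\qquad\delta([i,j])\le\delta([i,l])+\delta([l,j]).
\end{equation}
Splitting off one atom at a time, we also obtain
\begin{equation}\label{eq:atoms}
\varphi(z)-\varphi(x)\ \ge\sum_{g\text{ atom of }z-x}\delta(g)\qquad\text{for all }z\in\dom\varphi.
\end{equation}
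Call a linear function $\pi$ on the plane a \emph{minorant} if $\pi(g)\le\delta(g)$ for all six flips.

\begin{lemma}\label{l:dominator}
Let $x$ be efficient, let $g$ be a flip, and let $z$ dominate $x+g\in\dom\varphi$. Put $v:=z-x-g$.
\begin{itemize}
\item[(i)] The flip $g$ is not an atom of $z-x$.
\item[(ii)] We have $\ell(v)\leqq0$, and $\pi(v)<0$ for every minorant $\pi$ with $\pi(g)=\delta(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
By definition, $\ell(v)\leqq0$ and $\varphi(z)<\varphi(x+g)$. If $g$ were an atom of $z-x$, then $\varphi(z-g)\le\varphi(x)+\varphi(z)-\varphi(x+g)<\varphi(x)$ by Lemma~\ref{l:split}. So $z-g=x+v$ would dominate $x$. Finally, \eqref{eq:atoms} gives $\pi(v)=\pi(z-x)-\delta(g)\le\varphi(z)-\varphi(x+g)<0$.
\end{proof}

\begin{lemma}\label{l:descent}
If $x$ is efficient and does not minimize $\varphi$, then there is a flip $g$ such that $x+g$ is efficient and $\varphi(x+g)<\varphi(x)$.
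\end{lemma}

\begin{proof}
The set $S$ of flips $g$ with $\delta(g)<0$ is non-empty by \eqref{eq:atoms}. By \eqref{eq:delta}, it contains no two opposite flips, and with two flips at distance two on the hexagon it contains the flip between them. Hence $S$ consists of $t\le3$ consecutive flips $g_1,\dots,g_t$, which we number counterclockwise.

Suppose that each $x+g_r$ is dominated by some $z_r$. Then $\varphi(z_r)<\varphi(x)$, so $z_r-x$ has an atom in $S$ by \eqref{eq:atoms}. This atom differs from $g_r$ by Lemma~\ref{l:dominator}(i); in particular $t\geq2$. All other atoms of $z_r-x$ are equal to it or are neighbors of it. So $z_r-x$ lies strictly on the same side of the directed line $\R g_r$ as this atom. This is the left side for $r=1$ and the right side for $r=t$. Hence there is an $r$ such that $z_r-x$ lies to the left of $g:=g_r$, and $z_{r+1}-x$ lies to the right of $g':=g_{r+1}$.

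We use coordinates with respect to the basis $g,g'$. In counterclockwise order, the flips are $g$, $g'$, $g'-g$, $-g$, $-g'$, $g-g'$. The vector $v:=z_r-x-g$ has a positive $g'$-coordinate. The vector $z_{r+1}-x$ has a positive $g$-coordinate and does not have the atom $g'$, so its atoms are among $g$, $g-g'$, $-g'$. Therefore $v':=z_{r+1}-x-g'$ has a negative $g'$-coordinate. Some positive linear combination of $v$ and $v'$ thus equals $\alpha g$ with $\alpha\in\R$.

By \eqref{eq:delta}, the linear function with $\pi(g)=\delta(g)$ and $\pi(g')=\delta(g')$ is a minorant. Lemma~\ref{l:dominator}(ii) gives $\alpha\ell(g)\leqq0$ and $\alpha\delta(g)<0$. Hence $\alpha>0$, and $x+g$ dominates $x$, a contradiction.
\end{proof}

\begin{lemma}\label{l:safethree}
Every color is safe for the set of efficient vectors.
\end{lemma}

\begin{proof}
Consider a tight rhombus of type $(i,l,j)$ with $x$ and $x'$ efficient. Suppose that $z$ dominates $y$ and that $z'$ dominates $y'$. Put $v:=z-y$ and $v':=z'-y'$.

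By Lemma~\ref{l:dominator}(i), applied at $x$ and at $x'$, the flip $[i,l]$ is not an atom of $v+[i,l]$, and $[j,l]$ is not an atom of $v+[j,l]$. If $v_l\ge0$, this forces $v_i\ge1$ and $v_j\ge1$, which is impossible in $H$. So $v_l<0$. In the same way, the flips $[l,j]$ and $[l,i]$ give $v'_l>0$. Some positive linear combination of $v$ and $v'$ thus equals $\alpha[i,j]$ with $\alpha\in\R$.

Take $\delta$ at $x$. Since the rhombus is tight, there is a linear function $\pi$ that agrees with $\delta$ on $[i,l]$, $[l,j]$ and $[i,j]$. It is a minorant by \eqref{eq:delta}. Lemma~\ref{l:dominator}(ii) gives $\alpha(\ell(x')-\ell(x))\leqq0$ and $\alpha(\varphi(x')-\varphi(x))<0$. So one of $x$ and $x'$ dominates the other, a contradiction.
\end{proof}

\subsection{The Connectedness Theorem}

We now combine the three cases and drop the assumption that $c$ is generic.

\begin{theorem}\label{t:main}
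Let $\M$ be any matroid and let $c:\E\to\R$ be arbitrary. The efficient set of Problem~\eqref{p:P} is connected if
\begin{itemize}
\item[(a)] $q=1$ and $b(\E)\subseteq\{0,1,2,3\}$, or
\item[(b)] $q=2$ and $b(\E)\subseteq\{0,1\}^2$, or
\item[(c)] $q$ is arbitrary and $|b(\E)|\le3$.
\end{itemize}
Here $b(\E)$ denotes the set of values $\{b(e):e\in\E\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:generic} we may assume that $c$ is generic. Case~(a) follows from Lemmas~\ref{l:step3} and~\ref{l:slack}.

In case~(b), let $u$ be a unit vector. By Lemma~\ref{l:side}, level-optimal vectors of levels $k$ and $k+u$ differ by a flip. By Lemmas~\ref{l:safe11} and~\ref{l:lift}, their bases are joined by a path of level-optimal bases of levels $\leqq2k+u$. So Lemma~\ref{l:slack} applies.

In case~(c), choose $V$ with $|V|=3$. By Lemma~\ref{l:descent}, every efficient vector is joined to the unique minimizer of $\varphi$ by a sequence of flips through efficient vectors. By Lemmas~\ref{l:safethree} and~\ref{l:lift}, each of these flips yields a path of efficient bases.
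\end{proof}

\section{Non-Connected Instances}\label{s:nc}

All our counterexamples are obtained from the following criterion.

\begin{lemma}\label{l:isolate}
Let $b$ be integer-valued, let $|\X|\ge2$, and let $B\in\X$ and $\rho\ge1$. Suppose that
\begin{itemize}
\item[(i)] no other basis has level $b(B)$, and
\item[(ii)] for every basis $C$ with $1\le|C\setminus B|\le\rho$ there is a basis $C'$ with $b(C')=b(C)$ and $|C'\setminus B|>|C\setminus B|$.
\end{itemize}
Put $c:=\chi_B-(m+1)s$. Then $B$ is efficient, there are other efficient bases, and all of them have distance greater than $\rho$ from $B$.
\end{lemma}

\begin{proof}
We have $c(C)=|C\cap B|-(m+1)s(C)$. If $b(C)\leqq b(D)$ and $b(C)\neq b(D)$, then $s(C)\le s(D)-1$, and hence $c(C)>c(D)$. So dominance occurs only between bases of the same level. The efficient bases are therefore those that are farthest from $B$ within their level, and the claims follow.
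\end{proof}

Adding a constant to all $c(e)$ makes these costs non-negative integers and does not change $\Xeff$.

\subsection{Small Coefficients}

\begin{example}[coefficients in $\{0,\dots,4\}$]\label{ex:four}
Take a triangle with edges $f_1,f_2,f_3$. Add an edge $e_2$ parallel to $f_1$, and join the ends of $f_2$ by a path $e_0,e_4$ through a new vertex. Let $b$ assign to each edge its subscript. The spanning tree $T=\{e_0,e_2,e_4\}$ has level $6$. The other twelve spanning trees are the following.
\[
\begin{array}{l|c|c}
\text{trees}&\text{distance from }T&\text{levels}\\\hline
\{e_0,e_4\}\text{ with }f_1\text{ or }f_3&1&5,\ 7\\
e_0\text{ or }e_4\text{, with }e_2\text{ and one of }f_2,f_3&1&4,\ 5,\ 8,\ 9\\
e_0\text{ or }e_4\text{, with two of }f_1,f_2,f_3&2&3,\ 4,\ 5,\ 7,\ 8,\ 9
\end{array}
\]
Lemma~\ref{l:isolate} applies with $\rho=1$. Explicitly, give $e_0,e_2,e_4,f_1,f_2,f_3$ the costs $17,9,1,12,8,4$. Then the efficient trees are $T$ and the six trees of the last row, so $T$ is isolated.
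\end{example}

\begin{example}[coefficients in $\{0,1\}^3$ or in $\{0,1\}\times\{0,1,2\}$]\label{ex:cube}
We write vectors of $\Z^3$ as strings of digits. Take a triangle whose sides $K_1,K_2,K_3$ each consist of two parallel edges. For $r=1,2$, join the ends of $K_r$ by a path $P_r$ with two edges through a new vertex. The ten edges have the following values of $b$:
\[
K_1:010,\,001;\quad K_2:000,\,111;\quad K_3:101,\,110;\quad P_1:000,\,111;\quad P_2:100,\,011.
\]
Let $T:=P_1\cup P_2$, and note that $b(P_1)=b(P_2)=111$. Every other spanning tree consists of
\begin{itemize}
\item[(1)] the path $P_1$, one edge of $P_2$, and an edge $f\in K_2\cup K_3$, or
\item[(2)] the path $P_2$, one edge of $P_1$, and an edge $f\in K_1\cup K_3$, or
\item[(3)] one edge of $P_1$, one edge of $P_2$, and two edges from different sides of the triangle.
\end{itemize}
Trees of types (1) and (2) are adjacent to $T$, and trees of type (3) have distance two from $T$.

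Each tree of type (1) or (2) has the same level as a tree of type (3). To see this, we replace the complete path and $f$ by one edge of that path and two edges from different sides. For type (1) we use
\[
111+b(f)=b(f)+010+101\quad(f\in K_2),\qquad 111+b(f)=000+111+b(f)\quad(f\in K_3).
\]
For type (2) we use
\begin{align*}
111+010&=011+000+110,&111+101&=100+111+001,\\
111+001&=011+000+101,&111+110&=100+111+010.
\end{align*}
On each right-hand side, the first term is the edge of the path.

Now consider $b':=2b_1+b_2+b_3$ modulo $4$. It takes the values $1,0,3,0,2$ on the edges of $K_1,K_2,K_3,P_1,P_2$, respectively. So $b'(T)\equiv0$, whereas a tree of type (3) has $b'\equiv1$, $2$ or $3$. Hence no other tree has the same value of $b'$ as $T$. It follows that Lemma~\ref{l:isolate} applies with $\rho=1$, both to $(b_1,b_2,b_3)$ and to $(b_1,\,b_2+b_3)$.
\end{example}

\begin{theorem}\label{t:class}
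Let $\beta_1,\dots,\beta_q$ be positive integers. The following are equivalent.
\begin{itemize}
\item[(i)] The efficient set of Problem~\eqref{p:P} is connected for every matroid, every $c$, and all $b_i:\E\to\{0,\dots,\beta_i\}$, $i=1,\dots,q$.
\item[(ii)] The same holds for all graphic matroids with at most ten elements.
\item[(iii)] $\prod_{i=1}^q(\beta_i+1)\le4$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (iii) means that $q=1$ and $\beta_1\le3$, or that $q=2$ and $\beta_1=\beta_2=1$. It implies (i) by Theorem~\ref{t:main}, and (i) implies (ii). Suppose that (iii) fails. If $q=1$, then $\beta_1\geq4$, and Example~\ref{ex:four} refutes (ii). If $q=2$, then some $\beta_i\ge2$, and we use Example~\ref{ex:cube} with the objectives $b_1$ and $b_2+b_3$. If $q\ge3$, we use Example~\ref{ex:cube} with $b_1,b_2,b_3$ and set the remaining objectives to zero.
\end{proof}

\subsection{Larger Neighborhoods}

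The last construction shows that Theorem~\ref{t:main}(c) does not extend to four values, even if several swaps may be made at once.

\begin{theorem}\label{t:radius}
For every integer $\rho\ge1$ there is a biobjective instance whose second objective takes only the values
\[
0,\quad 1,\quad \rho+2,\quad (\rho+1)(\rho+3),
\]
such that $|\Xeff|\geq2$ and one efficient basis has distance greater than $\rho$ from all others.
\end{theorem}

\begin{proof}
Put $n:=\rho+2$, $\beta:=n^2-1$ and $N:=2n-3$. Let $B$ consist of $N$ elements of color $0$ and $N$ elements of color $\beta$. Let $F$ consist of $N$ elements of color $1$ and $N$ elements of color $n$. As bases we take the $2N$-element subsets of $B\cup F$ with at most $N$ elements in $F$. This defines a truncation of a partition matroid.

A basis arises from $B$ by adding $i$ elements of color $1$ and $j$ elements of color $n$, and removing $r$ elements of color $\beta$ and $i+j-r$ elements of color $0$. The triples $(i,j,r)$ that occur are exactly the non-negative integer triples with $r\le i+j\le N$. Such a basis has distance $i+j$ from $B$ and level $b(B)+i+jn-r\beta$. We verify the two conditions of Lemma~\ref{l:isolate}.

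Among all non-negative integer pairs $(i,j)\ne(0,0)$ for which $\beta$ divides $i+jn$, choose one with $i+j$ minimal. Then $i<n$ and $j<n$, since otherwise $(i-n,j+1)$ or $(i+1,j-n)$ would be such a pair with a smaller sum. Hence $0<i+jn\le\beta$, and divisibility forces $i=j=n-1$. Since $2n-2>N$, condition (i) holds.

Let $1\le i+j\le\rho$. If $i\ge1$, replace $(i,j,r)$ by $(i-1,j+n,r+1)$. Otherwise replace it by $(i+n,j-1,r)$. The level is unchanged, and the distance from $B$ grows by $n-1$ to at most $\rho+n-1=N$. So condition (ii) holds.
\end{proof}

\section{Conclusions}\label{s:concl}

With one arbitrary objective, the coefficient ranges that guarantee a connected efficient set on all matroids are exactly the following: one further objective with coefficients up to $3$, or two binary objectives. Connectedness also holds for any three cost vectors. In all these cases a simple Pareto local search is exact. It starts from a lexicographically optimal basis, keeps every basis found that is not dominated by another one found, and examines all neighbors of the bases it keeps. An efficient basis is never discarded, so by Theorem~\ref{t:main} the search ends with precisely $\Xeff$.

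Two questions remain open. First, our counterexamples are not uniform matroids. By Theorem~\ref{t:main} and the experiments in \cite{GKS}, the smallest $\beta$ that admits a non-connected biobjective instance on a uniform matroid lies between $4$ and $8$. Second, we do not know whether the order $\sqrt\beta$ in Theorem~\ref{t:radius} is best possible.

\end{document}
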